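# Rate Assignment for Jakes Fading Channels with ACK/NACK Feedback and a Deadline: The Exact Exponent of the Throughput Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*— The throughput lost in tracking a fading channel from ACK/NACK feedback is determined to first order in the exponent. The channel has flat Rayleigh fading with the Jakes spectrum and normalized Doppler frequency $\nu\to0$. We assume constant power, finely adjustable rates, ideal long codes, and error-free feedback after every frame. Data must be confirmed by a cumulative ACK within $D$ frames, and the receiver may also send $b$ report bits per frame. The least possible gap to the throughput with perfect channel knowledge is then $\exp\{-(\ln\varphi_D+b\ln2+o(1))/(4\nu)\}$, where $\varphi_D^{-1}+\dots+\varphi_D^{-D}=1$. Without reports, one extra frame of delay makes the loss exponentially small, with the golden ratio as its base. In this sense the ordinary ACK/NACK bit is worth exactly $\log_2\varphi_D$ bits of an optimally designed channel report. The exponent is attained by a deterministic learning algorithm, for which we make no claim of computational efficiency.**

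***Index Terms*— adaptive rate assignment, hybrid ARQ, limited feedback, band-limited fading.**

## I. Introduction

A transmitter on a fading link must choose the rate of a frame before it knows the signal to interference plus noise ratio (SINR) of that frame. Cellular systems help it with a channel report of about four bits. Haleem and Chandramouli [1] proposed to drop the report and to learn the rate from the ACK/NACK bit that the link layer sends anyway. They analyzed a pursuit algorithm on a static channel and simulated it on Jakes' model [2]. The tracking loss grew from 10% at 0.2 km/h to 28% at 3 km/h. Their work raises two questions. How much tracking loss is unavoidable, and how many report bits is an acknowledgment worth?

Later work treats ACK/NACK rate assignment as a partially observed control problem [3] or as a bandit problem [4]. For smoothly varying bandits with noisy rewards, the optimal loss is a power of the speed of variation [5], [6]. In these models a failed frame is lost. Hybrid ARQ salvages failed frames [7], and backtrack retransmission approaches the ergodic capacity by using delayed channel reports [8], [9]. Those analyses concern independent fading, where there is nothing to track. In data conversion, sigma-delta modulators encode a band-limited signal with one bit per sample and error $O(2^{-0.102\lambda})$ at oversampling ratio $\lambda$, against an entropy bound of about $2^{-\lambda}$ [10], [11]. This suggests that exponential accuracy is possible, but it does not identify the best exponent.

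In this paper we answer both questions for ideal codes with finely adjustable rates. Suppose data must be cumulatively acknowledged within $D$ frames and $b$ report bits per frame are available. We prove that the least loss is

$$L^*(\nu)=\exp\Big\{-\frac{H+o(1)}{4\nu}\Big\},\qquad H=\ln\varphi_D+b\ln2, \tag{1}$$

as $\nu\to0$. Here $\varphi_D\in[1,2)$ solves $\sum_{i=1}^D\varphi_D^{-i}=1$. The number $4\nu$ is the Nyquist rate of the SINR, and $\ln\varphi_D$ is Shannon's capacity [12] of binary sequences with no $D$ consecutive NACKs. The converse lets the receiver choose its feedback bits in any manner. The algorithm uses the ordinary ACK, which says only that decoding succeeded. The result does not cover a fixed coarse rate table such as the one simulated in [1].

The algorithm builds on the Steiner potential, which Liu, Paes Leme and Schneider [13] introduced for locating a fixed vector by comparisons. It combines many such potentials in the manner of sleeping experts [14]. The difficulty here is that the target moves forever, the accuracy must hold in every frame, and no constant fraction of the feedback may be wasted.

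Section II gives the model and the algorithm. Section III proves convergence and the converse. Section IV evaluates the exponent, and Section V concludes.

## II. Learning and Rate Selection with a Deadline

Time is measured in frames, and $\nu$ is the maximum Doppler frequency in cycles per frame. The gain $h(t)$ is a circularly symmetric stationary Gaussian process with spectral density $S_0(\cdot/\nu)/\nu$. Here $S_0$ is a fixed probability density on $[-1,1]$ that is bounded below there by some $s_0>0$. Jakes' model is $S_0(u)=1/(\pi\sqrt{1-u^2})$. The SINR is $\gamma(t)=\bar\gamma|h(t)|^2$, and frame $n$ has capacity

$$C(n)=\ln(1+\gamma(n))$$

nats per symbol. The mean SINR $\bar\gamma$ and the integers $D\ge1$ and $b\ge0$ are fixed. We write $\varphi=\varphi_D$.

Each frame is followed by an ACK or a NACK and by $b$ report bits. An ACK is cumulative: it certifies that all pending data has been decoded. Data first sent in frame $k$ is abandoned, together with its received signals, unless it is acknowledged by the end of frame $k+D-1$. The transmitter may also abandon it earlier.

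Consider an ACK in frame $n$, and let $n'$ be the frame of the previous ACK, or $-1$ if there is none. The data being acknowledged was carried by the frames $\max(n',n-D)+1,\dots,n$. We call these frames the *span* of the ACK. Let $G(n)$ be the amount of data acknowledged in frame $n$. A scheme is *admissible* if the following hold.

- **(A1)** $G(n)$ is a function of the feedback up to frame $n$ and of a random seed $U$ independent of the channel.
- **(A2)** $G(n)=0$ on a NACK, and $0\le G(n)\le\sum_{k\in\text{span}}C(k)$ on an ACK.

Condition (A2) is the capacity bound in the usual long-frame idealization [7]. The *loss* of a scheme is

$$L=E\,C(0)-\limsup_{n\to\infty}\frac1n\sum_{k<n}E\,G(k),$$

and $L^*(\nu)$ is its infimum over admissible schemes.

Our algorithm sends one packet per frame. Put $R(x)=\ln(1+\max(x,0))$. For $x>0$, a packet of rate $R(x)$ is decoded if $\gamma(n)\ge x+\eta$ and is not decoded if $\gamma(n)<x$. In between, the outcome is arbitrary. Ideal codes have margin $\eta=0$. A packet of rate zero is always decoded.

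As in backtrack retransmission [8], a packet may carry parity for its predecessor. Each nat of parity lowers the predecessor's effective rate by one nat. The receiver decodes backward and sends an ACK when all pending packets are decoded. The data acknowledged equals the sum of their effective rates, so (A2) holds.

The algorithm restarts every $T$ frames, and we count time from the start of such an epoch. Let $\mathcal B_\rho$ be the convex set of entire functions of exponential type at most $\pi\rho$ that are real and bounded in modulus by 1 on $\mathbb R$. The algorithm tracks

$$f^*(t)=\frac{\psi(t)\gamma(t)}A,\qquad \psi(t)=\Big(\frac{\sin(t/T)}{t/T}\Big)^2. \tag{2}$$

Note that $1/2\le\psi\le1$ on $[0,T]$. The parameters $A$, $T$ and $\rho$ will be chosen so that $f^*\in\mathcal B_\rho$ with high probability.

Assume $H>0$ and fix $0<c<H'<H$. With the constant $\kappa_0$ of Lemma 1 below, put

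$$\delta=e^{-c/\rho},\quad \kappa=\kappa_0\rho,\quad N=\Big\lfloor\frac c{\kappa\rho}\Big\rfloor,\quad M=\Big\lceil\frac{2c}{\kappa\rho}\Big\rceil,\quad d=M+N,\quad P=\rho^{-4}.$$

Thus $N$, $M$ and $d$ are of order $\rho^{-2}$. The algorithm keeps a convex set $K_n\subset\mathcal B_\rho$ of signals consistent with the feedback. Define

$$l_n=\inf_{f\in K_n}f(n),\qquad w_n=\sup_{f\in K_n}f(n)-l_n .$$

Let $q$ be the current number of consecutive NACKs, and put $v_q=\sum_{i=1}^{D-q}\varphi^{-i}$. Then $v_0=1$, $v_D=0$, and $\varphi^{-1}\le v_q\le1$ for $q<D$. The thresholds are set using the probabilities

$$p(\mathrm{ACK}\mid q)=\frac{v_0}{\varphi v_q},\qquad p(\mathrm{NACK}\mid q)=\frac{v_{q+1}}{\varphi v_q}. \tag{3}$$

This is the maximum entropy chain with no $D$ consecutive NACKs.

Uncertainty is measured by *monitors*. Monitor $s\ge0$ is live in frames $s\le n<s+N$, and its resolution at time $j$ is

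$$\delta_s(j)=Pe^{-\kappa(j-s)}.$$

While it is live, $\delta_s(n)\ge P\delta$. It works in $\mathbb R^d$, with coordinates indexed by $j=s-M,\dots,s+N-1$. Let $\pi_{s,n}f$ have coordinate $f(j)/\delta_s(j)$ for $j<n$ and $0$ for $j\ge n$. With $B$ the Euclidean unit ball, set

$$V(S)=\frac{\operatorname{vol}(S+B)}{\operatorname{vol}(B)},\qquad Z_s(n)=\lambda_s(n)\,V(\pi_{s,n}K_n).$$

The weights $\lambda_s(n)$ are defined in the pseudocode.

A live monitor is *quiet* in frame $n$ if $w_n\le\delta_s(n)/P$, *active* if $w_n\ge P\delta_s(n)$, and *undecided* otherwise. For an active monitor, let $\mu_s$ be the law of $\delta_s(n)y_n$, where $y$ is uniform on $\pi_{s,n+1}K_n+B$. If some monitor is active, define

$$\mu=\sum_{s\text{ active}}Z_s(n)\mu_s\Big/\sum_{s\text{ active}}Z_s(n). \tag{4}$$

### A. Pseudocode of the algorithm

Set $K_0=\mathcal B_\rho$ and $q=0$.

**Repeat** for $n=0,1,\dots$

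1) Start monitor $n$ with $\lambda_n(n)=1$. Classify the live monitors, and form $\mu$ if one is active.
2) If none is active or $q=D-1$, set $\theta_n=l_n-\delta$ and let the ACK cell be $\mathbb R$. Otherwise choose $\theta_n$ with $\mu([\theta_n,\infty))=p(\mathrm{ACK}\mid q)$. The ACK cell is then $[\theta_n,\infty)$ and the NACK cell is $(-\infty,\theta_n]$. If $\mu$ is defined, split each cell into $2^b$ closed intervals of equal $\mu$-mass.
3) Send a packet of rate $R(A\theta_n/\psi(n))$. After a NACK, include the parity that lowers the effective rate of the previous packet to $R(A(l_{n-1}-\delta)/\psi(n-1))$. If this parity does not fit, abandon all pending data instead. Fill the rest of the packet with new data.
4) Receive the ACK/NACK and the report. The report names the interval $J_n$ of the announced cell that is nearest to $f^*(n)$. If the cell was not split, $J_n$ is the cell itself.
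5) Update $q$ and put $K_{n+1}=\{f\in K_n:\operatorname{dist}(f(n),J_n)\le\delta\}$. For each live monitor set

$$\lambda_s(n+1)=e^{-3\rho}\lambda_s(n)\times\begin{cases}1,&\text{quiet},\\ e^{-H'},&\text{undecided},\\ e^{-H'}/\mu(J_n),&\text{active}.\end{cases} \tag{5}$$

**End Repeat**

Both ends can run this deterministic rule. If $K_{n+1}$ is empty, or a NACK arrives when there is no NACK cell, the link idles until the next epoch. Pending data is abandoned at the end of an epoch.

## III. Convergence of the Rate Assignment Algorithm

We begin with three facts that do not involve feedback. The first gives a predictor with small noise gain. Its outer function construction is classical in prediction theory and noise shaping [15].

**Lemma 1:** Given $0<c<H'$, there is $\kappa_0>0$ such that, for all small $\rho$, there are real numbers $a_1,\dots,a_M$ with

$$1+\sum_{j=1}^Ma_j^2e^{2\kappa j}\le e^{2H'},\qquad\Big|f(t)-\sum_{j=1}^Ma_jf(t-j)\Big|\le\delta\quad(f\in\mathcal B_\rho,\ t\in\mathbb R).$$

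*Proof:* Choose $c<c''<c'$ and $\varepsilon>0$ with $(1+3\varepsilon)c'<H'$. On $[-\pi,\pi]$, let $u(\omega)=-c'/\rho$ on the arc $|\omega|\le(1+3\varepsilon)\pi\rho$. Elsewhere let $u$ be the constant that makes its mean zero. This constant tends to $(1+3\varepsilon)c'$, so $u\le H'$ for small $\rho$.

Let $F$ be the outer function on $|z|<e^\kappa$ with boundary modulus $e^u$ and $F(0)=1$. Since $u$ is even, $F(z)=1-\sum_{j\ge1}a_jz^j$ with real $a_j$. Parseval's identity gives the first inequality, and also $|a_j|\le e^{H'-\kappa j}$ for all $j$.

Take $\kappa_0\le\varepsilon$, and let $z=e^{x+\mathrm i\omega}$ with $|x|\le\kappa/2$ and $|\omega|\le(1+2\varepsilon)\pi\rho+\kappa/2$. The Poisson kernel at $z$ gives mass $O(\kappa_0/\varepsilon)$ to the complement of the arc. Since $\ln|F|$ is the Poisson integral of $u$, a small enough $\kappa_0$ ensures $|F(z)|\le e^{-c''/\rho}$. By Cauchy's estimate, $F(e^{-\mathrm i\omega})$ and its derivative are $O(\rho^{-1}e^{-c''/\rho})$ for $|\omega|\le(1+2\varepsilon)\pi\rho$.

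Let $\hat g$ be the trapezoid that equals 1 for $|\omega|\le(1+\varepsilon)\pi\rho$ and vanishes for $|\omega|\ge(1+2\varepsilon)\pi\rho$. The spectrum of $f$ lies in $[-\pi\rho,\pi\rho]$, so $f=f*g$. Hence

$$f-\sum_{j\ge1}a_jf(\cdot-j)=f*g_1,\qquad\hat g_1(\omega)=F(e^{-\mathrm i\omega})\hat g(\omega).$$

For small $\rho$ we have $\|g_1\|_1=O(\|\hat g_1\|_2+\|\hat g_1'\|_2)\le\delta/2$. Truncating the sum adds at most $\sum_{j>M}|a_j|=O(\delta^2/\kappa)\le\delta/2$. ■

The second fact says that a band-limited signal that is small at many points of a short interval is small on the whole interval.

**Lemma 2:** Given $\zeta\in(0,1)$ and $c>0$, there is $\beta>0$ such that the following holds for small $\rho$. Let $f\in\mathcal B_\rho$ and $x\ge e^{-c/\rho}$. Let $J$ be an interval of length $m\in[1/\rho,\beta/\rho^2]$. If $|f|\le x$ at $\zeta m$ or more points of $J$ with mutual distances at least 1, then $|f|\le e^{\zeta/\rho}x$ on $J$.

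*Proof:* Choose $a>0$ with $a\ln(4e/\zeta)<\zeta$. Then $k=\lceil a/\rho\rceil\le\zeta m$ for small $\rho$. Among the given points, taken in order, select every $g$th one, where $g=\lfloor\zeta m/k\rfloor\ge\zeta m/(2k)$. This gives $k$ nodes with $|t_i-t_j|\ge g|i-j|$. On $J$, the moduli of the Lagrange basis polynomials sum to at most

$$\sum_{i=1}^k\frac{(m/g)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(2m/g)^{k-1}}{(k-1)!}\le\Big(\frac{4e}\zeta\Big)^{k-1}\le\frac12e^{\zeta/\rho}.$$

Bernstein's inequality [16] states that $|f^{(k)}|\le(\pi\rho)^k$. The interpolation remainder is therefore at most $(\pi\rho m)^k/k!\le(e\pi\beta/a)^k$. For small $\beta$ this is at most $e^{-c/\rho}\le x$. ■

The third fact collects properties of $V$. Part (c) is the cone argument used in [13].

**Lemma 3:** Let $S\subset\mathbb R^d$ be nonempty, bounded and convex.

(a) $V(S)\ge1$, and $V(S+rB)\le(1+r)^dV(S)$ for $r\ge0$.

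(b) If $S$ and the vector $\alpha$ lie in the hyperplane $y_n=0$, then
$$V(\{y+\langle\alpha,y\rangle e_n:y\in S\})\le\sqrt{1+|\alpha|^2}\,V(S).$$

(c) If a convex body has width $w$ in a coordinate, that coordinate of a uniform point has density at most $d/w$.

*Proof:* (a) Translate so that $0\in S$. Then $B\subset S+B$ and $S+(1+r)B\subset(1+r)(S+B)$.

(b) Extend $y\mapsto y+\langle\alpha,y\rangle e_n$ from the hyperplane to a linear map $\Phi$ by sending $e_n$ to a unit normal of the image hyperplane. Then $|\Phi z|\ge|z|$ for all $z$, and $|\det\Phi|=\sqrt{1+|\alpha|^2}$. The first property gives $\Phi S+B\subset\Phi(S+B)$.

(c) Join a section of area $a$ to the two extreme points in that coordinate. The resulting cones lie in the body and have total volume $aw/d$. ■

### A. Convergence to the channel state

In this subsection the iteration runs without restarts. The signal $f^*$ is any member of $\mathcal B_\rho$, and the acknowledgments are any that satisfy

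$$\text{ACK}\Rightarrow f^*(n)\ge\theta_n,\qquad\text{NACK}\Rightarrow f^*(n)<\theta_n+\delta. \tag{6}$$

By induction $f^*\in K_n$ for all $n$. The threshold $l_n-\delta$ therefore always produces an ACK, and $D$ consecutive NACKs never occur. The support of $\mu$ lies within $w_n/P$ of $[l_n,l_n+w_n]$, so

$$|\theta_n-f^*(n)|\le2w_n+\delta. \tag{7}$$

**Lemma 4:** For small $\rho$ and all $n$, we have $\sum_{s\text{ live}}Z_s(n)\le3/\rho$.

*Proof:* First we add coordinate $n$. Let $f\in K_n$ and $y=\pi_{s,n}f$. By Lemma 1, $f(n)/\delta_s(n)$ is within $1/P$ of $\sum_ja_je^{\kappa j}y_{n-j}$. Since $(1+1/P)^d\le e^\rho$, Lemma 3(a) and (b) give

$$V(\pi_{s,n+1}K_n)\le e^{H'+\rho}\,V(\pi_{s,n}K_n). \tag{8}$$

For a quiet monitor the new coordinate is within $1/P$ of a constant, and the factor improves to $e^\rho$. As $K_{n+1}\subset K_n$, (5) yields $Z_s(n+1)\le e^{-2\rho}Z_s(n)$ for quiet and undecided monitors.

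Now let $s$ be active. Every $y\in\pi_{s,n+1}K_{n+1}+B$ has $\delta_s(n)y_n$ within $\delta+\delta_s(n)\le2\delta_s(n)$ of $J_n$. By Lemma 3(c), $\mu_s$ has density at most $d/w_n$. Hence

$$V(\pi_{s,n+1}K_{n+1})\le\big(\mu_s(J_n)+4d/P\big)\,V(\pi_{s,n+1}K_n).$$

Combining this with (4), (5) and (8), we obtain

$$\sum_{\text{active}}Z_s(n+1)\le e^{-2\rho}\Big(1+\frac{4d}{P\mu(J_n)}\Big)\sum_{\text{active}}Z_s(n)\le e^{-\rho}\sum_{\text{active}}Z_s(n).$$

The last step holds because $d/P=O(\rho^2)$, while $\mu(J_n)$ is $2^{-b}$ times one of the nonzero probabilities in (3).

A new monitor has $Z_n(n)\le(1+\sqrt M/P)^d\le2$. The total therefore never exceeds $2/(1-e^{-\rho})\le3/\rho$. ■

Fix a monitor $s$ that is live in frame $n$. Among the frames $s,\dots,n-1$, let $N_a$ be the number in which it is active and $N_u$ the number in which it is undecided. Let $N_r$ be the number of maximal runs of active frames.

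Over a run of length $k$, the probabilities (3) telescope, and $\prod\mu(J_j)\le\varphi e^{-Hk}\le e^{1-Hk}$. Lemma 4 and $V\ge1$ give $\lambda_s(n)\le3/\rho$. Taking logarithms in (5), we find

$$(H-H')N_a\le H'N_u+N_r+O(1/\rho). \tag{9}$$

We next show that the right side is small for a suitable monitor.

**Theorem 1:** Let $0<c<H$ and $\varepsilon>0$. For all small $\rho$, every $f^*\in\mathcal B_\rho$ and all acknowledgments satisfying (6), the algorithm never receives $D$ consecutive NACKs, and

$$w_n\le e^{-(c-\varepsilon)/\rho}\qquad\text{for all }n\ge N.$$

*Proof:* We may assume $\varepsilon<1/2$, and it suffices to prove $w_n\le\delta^{1-\varepsilon}e^{3\varepsilon/\rho}$. The sets $K_n$ decrease. Applying Lemma 2 to $(f-g)/2$ for $f,g\in K_k$, we obtain the following for $x\ge2\delta$ and $m$ in the range of that lemma:

$$w_j\le x\text{ for at least }\zeta m\text{ of the frames }k-m,\dots,k-1\quad\Longrightarrow\quad w_k\le e^{\zeta/\rho}x. \tag{10}$$

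*Choice of a monitor.* Fix $n\ge N$ and a small $\zeta>0$. Call a frame $j\in[s,n)$ *borderline* for $s$ if

$$\delta_s(j)/P<w_j\le e^{2\zeta/\rho}\delta_s(j).$$

For small $\rho$, undecided frames are borderline. Raising $s$ by one raises $\ln\delta_s(j)$ by $\kappa$. A given frame is therefore borderline for at most

$$1+\frac{2\zeta/\rho+\ln P}\kappa\le\frac{4\zeta N}c$$

monitors. At least $\varepsilon N/2$ monitors satisfy $(1-\varepsilon)N\le n-s<N$, and fewer than $N$ frames are involved. Hence one of these monitors has $N_b\le8\zeta N/(c\varepsilon)$ borderline frames. Fix it.

*Number of runs.* Cut $[s,n)$ into blocks of $m=\lceil1/\rho\rceil$ frames. Suppose an active run starts at $k$, and at least $\zeta m+1$ earlier runs start in the same block. Every start other than $s$ is preceded by a frame that is not active. So at least $\zeta m$ of the $m$ frames before $k$ have $w_j\le Pe^{\kappa m}\delta_s(k)$. Since $\kappa m=O(1)$, (10) shows that $k$ is borderline. Thus

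$$N_r\le(\zeta m+2)(N/m+1)+N_b\le2\zeta N+N_b.$$

Now (9) gives $N_a\le a\zeta N+O(1/\rho)$, where $a$ does not depend on $\zeta$ or $\rho$.

*The current frame.* Let $\beta$ be given by Lemma 2 with $\varepsilon$ in place of $\zeta$, and put

$$m'=\big\lfloor\rho^{-2}\min\{\beta,\ \varepsilon/\kappa_0,\ c/(4\kappa_0)\}\big\rfloor.$$

Then $m'\le n-s$ and $\kappa m'\le\varepsilon/\rho$. Choose $\zeta$ so small that $N_a\le m'/2$ for all small $\rho$. At least half of the $m'$ frames before $n$ are then not active, and they have $w_j\le Pe^{\varepsilon/\rho}\delta_s(n)$. By (10) with $\varepsilon$ in place of $\zeta$,

$$w_n\le Pe^{2\varepsilon/\rho}\delta_s(n)\le P^2e^{2\varepsilon/\rho}e^{-\kappa(1-\varepsilon)N}\le\delta^{1-\varepsilon}e^{3\varepsilon/\rho}.\qquad■$$

### B. Asymptotic Theorems

We return to the fading channel. Theorem 2 converts the tracking guarantee into a bound on the loss. Theorem 3 shows that no admissible scheme has a better exponent, and Corollary 1 combines them. Both theorems use the following lemma.

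**Lemma 5:** Let $2\pi\nu\le1$ and $A,T\ge1$, and let $\rho\ge4\nu+1/T$. The function (2) belongs to $\mathcal B_\rho$ except with probability $O(Te^{-aA})$, where $a=1/(2e^2\bar\gamma)$.

*Proof:* The derivative $h^{(j)}(k)$ is circular Gaussian with variance at most $(2\pi\nu)^{2j}$. By the Borel–Cantelli lemma, the Taylor series of $h$ is almost surely entire of type at most $2\pi\nu$. So $f^*$ has type at most $4\pi\nu+2/T\le\pi\rho$.

Next, $\sup_{[k,k+1]}|h|\le\sum_j|h^{(j)}(k)|/j!$. By Minkowski's inequality the $2m$th moment of this supremum is at most $e^{2m}m!$. Hence $\Pr\{\sup_{[k,k+1]}\gamma>x\}\le2e^{-ax}$. Sum this bound over unit intervals, using $\psi(t)\le\min(1,T^2/t^2)$. ■

**Theorem 2:** Let $H>0$ and $0<\varepsilon<1$, and put $\Delta=\max\{\eta,e^{-H/(4\nu)}\}$. If $\Delta$ is small enough, the algorithm with suitable parameters has loss at most $\Delta^{1-\varepsilon}$.

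*Proof:* Put $\Lambda=\ln(1/\Delta)$ and choose

$$T=\lceil1/\Delta\rceil,\qquad A=\Lambda^2,\qquad\rho=H/\Lambda+1/T,\qquad c=(1-\varepsilon/4)H.$$

Then $\rho\ge4\nu+1/T$ and $\eta\le\delta=\Delta^{1-\varepsilon/4+o(1)}$. By Lemma 5 and the Cauchy–Schwarz inequality, epochs with $f^*\notin\mathcal B_\rho$ contribute $O(\Delta)$ to the loss.

Consider an epoch with $f^*\in\mathcal B_\rho$. By induction, $f^*\in K_n$, the parity in step 3 is sufficient, and (6) holds. Theorem 1 gives $w_n\le\Delta^{1-\varepsilon/2}$ for $n\ge N$. For these $n$, (7) shows that both $R(A\theta_n/\psi(n))$ and $R(A(l_n-\delta)/\psi(n))$ are within

$$x=6A\Delta^{1-\varepsilon/2}$$

of $C(n)$. Each such packet therefore contributes at least $C(n)-x$ unless it is abandoned.

The parity for such a packet is at most $2x$. It fails to fit only if the next frame has capacity below $3x$, an event of probability $O(x)$. At most $D$ packets are then abandoned. Finally, $C(n)\le\ln(1+2A)$ throughout the epoch. Writing off the first $N$ and the last $D$ frames, we obtain

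$$L\le x+\ln(1+2A)\Big(\frac{N+D}T+O(x)\Big)+O(\Delta)\le\Delta^{1-\varepsilon}.\qquad■$$

**Theorem 3:** Let $H\ge0$ and $c>H$. For all small $\nu$, every admissible scheme has loss greater than $e^{-c/(4\nu)}$.

*Proof:* Put $\rho=4\nu$. Suppose that, along a sequence $\nu\to0$, there are admissible schemes with $L\le e^{-c/\rho}$. Fix $H<c_2<c_1<c$ and set

$$\delta_1=e^{-c_1/\rho},\qquad\tau=\lceil\nu^{-4}\rceil,\qquad\ell=\lceil\nu^{-3}\rceil,\qquad r=\lceil c/\rho\rceil.$$

Choose a horizon $n\ge\tau+2\ell$ with $\sum_{k<n}E[C(k)-G(k)]\le2ne^{-c/\rho}$. Put $n_B=\lfloor n/(\tau+2\ell)\rfloor$. For $0\le i<n_B$, block $i$ consists of the $\tau$ frames starting at $t_i=i(\tau+2\ell)$. Let $Y$ be the feedback in the first $n_B(\tau+2\ell)$ frames. All $o(1)$ terms below are uniform in the scheme and the horizon.

*Step 1: the feedback has entropy at most $H+o(1)$ per frame.* The *waste* of frame $k$ is $C(k)$ if it lies in no span, $\sum_{\text{span}}C-G(k)$ if it ends with an ACK, and zero otherwise. Wastes are nonnegative, and their sum over $k<n$ is at most $\sum_{k<n}[C(k)-G(k)]$.

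Call a block *clean* if all its frames have waste at most $\delta_1$ and capacity above $\delta_1$. By Markov's inequality, the expected fraction of blocks that are not clean is $O(\tau e^{-c/\rho}/\delta_1+\tau\delta_1)=o(1)$.

Every frame of a clean block lies in a span, so the block has no $D$ consecutive NACKs. Each such pattern has probability at least $\varphi^{-\tau-1}$ under (3), so there are at most $\varphi^{\tau+1}$ of them. Counting also the reports, the gaps and the blocks that are not clean, we get

$$\operatorname{Ent}(Y)\le n_B\tau\,(H+o(1)). \tag{11}$$

*Step 2: the feedback determines the SINR on most blocks.* Apply Lemma 5 with time origin $t_i$, $T=\tau$, $A=1/\nu$ and $\rho'=\rho+1/\tau$. Let $\mathcal G_i$ be the event that block $i$ is clean and $f^*\in\mathcal B_{\rho'}$. The *record* of the block consists of its ACK pattern and its values $G(k)$, rounded down to multiples of $\delta_1$. By (A1) the record is a function of $(Y,U)$, and it takes countably many values.

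Take two outcomes in $\mathcal G_i$ with the same record, and let $\gamma,\gamma'$ be their SINR paths. All but $2D$ frames of the block are covered by spans common to both outcomes. On each such span the two capacity sums differ by at most $2\delta_1$. By the intermediate value theorem, the convex hull of the span contains a point where $|\ln(1+\gamma)-\ln(1+\gamma')|\le2\delta_1$.

These points have mutual distances at least 1. At them, the function $\psi(\gamma-\gamma')/A\in\mathcal B_{\rho'}$ has modulus at most $6\delta_1$. Every subinterval of $[t_i,t_i+\tau]$ of length $m=1/\rho'$ contains at least $m/(2D)$ of them. Lemma 2, with $\zeta<\min\{1/(2D),c_1-c_2\}$, gives $|\gamma-\gamma'|\le12A\delta_1e^{\zeta/\rho}$ on this interval.

For each record that occurs in $\mathcal G_i$, fix one such path, and use zero for other records. This defines an estimate $\hat\gamma_i$, a function of $(Y,U)$, such that on $\mathcal G_i$

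$$\sup_{[t_i,t_i+\tau]}|\gamma-\hat\gamma_i|\le12A\delta_1e^{\zeta/\rho}. \tag{12}$$

*Step 3: each block has its own independent Gaussian coordinates.* Consider the probability density proportional to $(\sin(\pi t/\ell)/(\pi t/\ell))^{2r}$. Its frequencies are at most $r/\ell$ in modulus. Its mass outside $[-\ell,\ell]$ is $O(\sqrt r\,\pi^{-2r})\le e^{-2r}$. Let $\chi_i$ be its convolution with the indicator of $[t_i-\ell,t_i+\tau+\ell)$. Then $\sum_i\chi_i\le1$, and $\chi_i\ge1-e^{-2r}$ on $[t_i,t_i+\tau]$.

Put $k_0=\lfloor(\nu-r/\ell)\tau\rfloor$ and

$$g_{i,k}(t)=\tau^{-1}\chi_i(t)\,e^{2\pi\mathrm i(k-k_0)(t-t_i)/\tau},\qquad0\le k\le2k_0.$$

These functions have frequencies in $[-\nu,\nu]$. The pointwise Cauchy–Schwarz inequality with weights $\chi_i$ gives

$$\Big\|\sum z_{i,k}g_{i,k}\Big\|_2^2\le\frac{(2k_0+1)(\tau+2\ell)}{\tau^2}\sum|z_{i,k}|^2\le\sum|z_{i,k}|^2.$$

Let $X=\sum\xi_{i,k}g_{i,k}$, where the $\xi_{i,k}$ are independent standard circular Gaussians. By duality and Plancherel's theorem, the covariance of $X$ is dominated by that of a process with spectral density 1 on $[-\nu,\nu]$. The density of $h$ is at least $s_0/\nu\ge1$ there. We may therefore realize the channel as $h=X+h_0$, where $h_0$ is Gaussian and independent of the $\xi_{i,k}$.

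Let $x_i$ consist of $\operatorname{Re}\xi_{i,0}$ and the real and imaginary parts of $\xi_{i,1},\dots,\xi_{i,2k_0}$. Its dimension is

$$d_0=4k_0+1=(1-o(1))\rho\tau,$$

and each coordinate has density at most 1. The $x_i$ are independent of each other and of $W=(U,h_0,(\operatorname{Im}\xi_{i,0})_i)$.

*Step 4: the SINR retains these coordinates, although it carries no phase.* Let $h_i=h_0+\sum_k\xi_{i,k}g_{i,k}$. At the points $t_{i,j}=t_i+j\tau/d_0$, $0\le j<d_0$, put

$$F_j(x_i)=\frac{\tau^2|h_i(t_{i,j})|^2}{\chi_i(t_{i,j})^2}=\Big|\operatorname{Re}\xi_{i,0}+\sum_{k=1}^{2k_0}\xi_{i,k}e^{2\pi\mathrm ikj/d_0}+z_j\Big|^2.$$

The numbers $z_j$ depend only on $W$. Given $W$, the map $F:\mathbb R^{d_0}\to\mathbb R^{d_0}$ is quadratic.

The Jacobian matrix $F'$ is affine in $\operatorname{Re}\xi_{i,0}$. Its slope is the matrix with columns $2$, $2\cos(2\pi kj/d_0)$ and $-2\sin(2\pi kj/d_0)$. These columns are orthogonal and have norm at least 1. So $\det F'$ is a polynomial of degree $d_0$ in $\operatorname{Re}\xi_{i,0}$, whose leading coefficient has modulus at least 1.

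Pólya's theorem [17] says that the real points where a monic polynomial of degree $d_0$ has modulus at most $\nu^{d_0}$ have measure at most $4\nu$. Hence $|\det F'(x_i)|>\nu^{d_0}$ with probability $1-o(1)$.

By Bézout's theorem, $F$ takes each value at no more than $2^{d_0}$ nonsingular points. For any cube $Q$ of side $\sigma$, the area formula gives

$$\Pr\{F(x_i)\in Q,\ |\det F'(x_i)|>\nu^{d_0}\mid W\}\le(2\sigma/\nu)^{d_0}. \tag{13}$$

*Step 5: comparison.* At each $t_{i,j}$, the difference $h-h_i$ has variance at most $e^{-4r}$. With probability $1-o(1)$, it is at most $\delta_1$ in modulus at all these points. If $\mathcal G_i$ also holds, (12) places $F(x_i)$ in a cube $Q_i$ determined by $(Y,U)$, of side $\sigma=\nu^{-O(1)}\delta_1e^{\zeta/\rho}$. For small $\nu$ we have $2\sigma/\nu\le e^{-c_2/\rho}$.

Let $\mathcal E_i$ be the event that $F(x_i)\in Q_i$ and $|\det F'(x_i)|>\nu^{d_0}$. The average of $\Pr\mathcal E_i$ over the blocks is $1-o(1)$. If $x_i$ were independent of $(Y,W)$, this event would have probability at most $e^{-c_2d_0/\rho}$, by (13). The data processing inequality for relative entropy therefore gives

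$$I(x_i;Y,W)\ge\Pr(\mathcal E_i)\,c_2d_0/\rho-\ln2.$$

By independence,

$$\sum_iI(x_i;Y,W)\le I\big((x_i)_i;Y\mid W\big)\le\operatorname{Ent}(Y).$$

With (11) this yields $c_2\le H+o(1)$, a contradiction. ■

**Corollary 1:** In the model of Section II, for all fixed $D\ge1$, $b\ge0$, $\bar\gamma>0$ and $S_0$,

$$\lim_{\nu\to0}4\nu\ln\frac1{L^*(\nu)}=\ln\varphi_D+b\ln2.$$

When the right side is positive, the algorithm of Section II attains it with ideal codes.

*Proof:* Theorem 3 bounds the upper limit by $H$. For $H>0$, Theorem 2 with $\eta=0$ gives the matching lower limit. For $H=0$, use $L^*\le E\,C(0)$. ■

The theorems also give a critical speed for a decoder with a small margin $\eta$. If the decoder always needs the full margin, the loss is of order $\eta$ even with perfect channel knowledge. For $H>0$, Theorem 2 gives loss at most $\eta^{1-o(1)}$ as $\eta\to0$ whenever $\nu\le H/(4\ln(1/\eta))$. By Theorem 3, the constant $H/4$ cannot be increased.

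## IV. Numerical Results

Table I gives the value of the acknowledgment in report bits. One extra frame of delay recovers 69% of a bit, and three recover 95%.

| Deadline $D$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\varphi_D$ | 1 | 1.618 | 1.839 | 1.928 | 1.966 |
| $\log_2\varphi_D$ | 0 | 0.694 | 0.879 | 0.947 | 0.975 |

TABLE I. Value of the ACK/NACK bit.

Table II evaluates the leading exponent for the system of [1], which has a 2 GHz carrier and 0.667 ms frames. These entries are not simulation results. They omit the $o(1)$ term in (1), which we have not quantified, so they show only how the exponent scales.

| Speed (km/h) | $1/(4\nu)$ | $D=2,\ b=0$ | $D=4,\ b=0$ | $D=1,\ b=1$ | $D=1,\ b=4$ |
|---|---|---|---|---|---|
| 3 | 67.5 | −14.1 | −19.2 | −20.3 | −81.2 |
| 10 | 20.2 | −4.2 | −5.8 | −6.1 | −24.4 |
| 30 | 6.7 | −1.4 | −1.9 | −2.0 | −8.1 |

TABLE II. Values of $\log_{10}e^{-H/(4\nu)}$.

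At equal leading exponent, a four-bit report without retransmission supports $4/\log_2\varphi_2\approx5.8$ times the speed supported by ACK/NACK alone with $D=2$.

## V. Conclusions

We determined the exponent of the tracking loss on slowly varying band-limited Rayleigh channels, for ideal codes with finely adjustable rates and cumulative acknowledgments. Without reports or retransmission, the loss decays more slowly than any exponential in $1/\nu$. With one extra frame of delay, ACK/NACK alone gives loss $\varphi_2^{-(1+o(1))/(4\nu)}$, where $\varphi_2$ is the golden ratio, and no admissible scheme has a better exponent. Each report bit adds $\ln2/(4\nu)$ to the exponent. It remains open whether a simple filter can attain the same exponent, and how the exponent changes when the feedback is delayed or noisy.
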